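# The Value of Predictions on a Finite Bitrate Ladder

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A video player chooses from a finite ladder of bitrates, but the guarantees of the SODA controller are proved for a continuum. There, the regret per step is exponentially small in the prediction horizon $K$ and linear in the prediction error $\sigma$. We determine what predictions are worth on a finite ladder, with the same dynamics and cost. The answer depends on the arithmetic of the ladder. Let $\alpha$ be the vector of inverse bitrates, rescaled to span $[0,1]$. If the ladder spans the bandwidth range, the buffer is large enough, and the benchmark keeps a fixed margin from the buffer limits, then the minimax regret per step with exact predictions has order
$$\Big(\min_{q\ge1}\ \big(q^2+K\|q\alpha\|\big)\Big)^{-1},$$
where $\|\cdot\|$ is the distance to the nearest integer vector. We prove an equally tight law for inexact predictions. For example, the regret does not tend to zero when consecutive bitrates differ by a factor of $2$, and it is $\Theta(K^{-2/3}+\sigma^{1/2})$ when they differ by $\sqrt2$. Without the margin, no finite ladder allows vanishing regret.

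## 1 INTRODUCTION

An adaptive bitrate (ABR) controller trades video quality against rebuffering and bitrate switching. Chen et al. [1] cast this trade-off as a time-based control problem and proposed the predictive controller SODA. They proved a competitive ratio of $1+O(\rho^K)$, with $\rho<1$, given $K$ exact bandwidth predictions. With prediction errors of size $\sigma$, their bound on the regret per step is $O(\rho^K+\sigma)$.

Their analysis lets the bitrate range over an interval, while their experiments use ladders of at most ten rungs. One might expect the guarantees to carry over, since a finite ladder restricts the offline optimum as much as it restricts the controller. We ask: *on a given finite ladder, how close can any predictive controller come to the offline optimum on that same ladder?*

**Our Contributions.** We answer this question up to constant factors. Table 1 lists some consequences.

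1) **A Tight Law for Each Ladder.** One arithmetic function of the ladder determines the minimax regret at every horizon and every error level (Theorems 4.1 and 4.3). The lower bounds hold for all randomized controllers.

2) **Limits of Lookahead.** No finite ladder admits exponential decay. None even admits the $O(1/K)$ rate known for broad classes of non-convex online problems [2]. If the benchmark may touch both buffer limits, the regret does not decay at all (Theorem 4.2).

3) **A Steering Theorem.** We bound the time needed to bring the buffer close to a prescribed level with finitely many bitrates, for arbitrary time-varying bandwidth and within a bounded buffer (Theorem A.2).

4) **An Optimal Controller.** A deterministic controller that commits to blocks of decisions attains the optimal rate. With exact predictions it can be implemented in polynomial time (Theorem 4.5).

**Table 1: Regret per step.** The first row is from [1]. The other rows are proved here, under the assumptions of Section 3.

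| Available bitrates | Regret per step |
|---|---|
| An interval | $O(\rho^K+\sigma)$ |
| Finitely many rational numbers | $\Theta(1)$ |
| Geometric ladder, ratio $\sqrt2$ | $\Theta(K^{-2/3}+\sigma^{1/2})$ |
| Geometric ladder, ratio $2^{1/n}$, $n\ge2$, more than $n$ rungs | $\Theta\big(K^{-\frac{2n-2}{2n-1}}+\sigma^{\frac{2n-2}{3n-2}}\big)$ |
| Any $m$ rungs | $\Omega\big(K^{-\frac{2m-4}{2m-3}}+\sigma^{\frac{2m-4}{3m-5}}\big)$ |
| Any $m$ rungs, benchmark without margin | $\Omega(1)$ |

## 2 GAPS AND OPPORTUNITIES

**Gaps.** Existing analyses rely on the ability of a controller to rejoin the optimal trajectory. In [1, 3, 4], optimal trajectories from different initial states approach each other exponentially fast. In [2, 5], the learner can move to the offline decision by paying a switching cost.

A finite ladder offers neither mechanism. Two players that make the same decisions keep the same buffer difference forever, and each differing decision changes that difference by at least a constant. A small difference can be removed only by a combination of large moves that nearly cancel.

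**Opportunities.** Suppose that $L$ steps suffice to reach any buffer level within error $\zeta$. A controller could spend $L$ steps approaching a good trajectory and then copy its decisions for the rest of the window. Because the buffer cost is smooth, this suggests a regret of about $L/K+\zeta^2$ per step. The relation between $L$ and $\zeta$ is a question of Diophantine approximation. Our proofs make this intuition rigorous and show that no other strategy does better.

## 3 PROBLEM OVERVIEW

### 3.1 The Time-Based Formulation

We use the model of [1, Appendix A.1] with a finite action set. The ladder is $r_1>\dots>r_m>0$, with $m\ge3$. Put $a_j=1/r_j$ and $\mathcal U=\{a_1,\dots,a_m\}$. At time $t$ the bandwidth is $\omega_t\in\mathcal W=[\omega_{\min},\omega_{\max}]$, and the controller picks an inverse bitrate $u_t\in\mathcal U$. The buffer starts at its target $x_0=\bar x$ and obeys
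$$x_t=x_{t-1}+\omega_tu_t-1\in[0,x_{\max}].$$
Given a fixed $u_0\in\mathcal U$, the cost of a session is
$$\sum_{t=1}^N\Big(\omega_tu_t^2+\beta\,b(x_t)+\gamma(u_t-u_{t-1})^2\Big),\qquad b(x)=\begin{cases}(x-\bar x)^2,&x\le\bar x,\\ \epsilon(x-\bar x)^2,&x>\bar x.\end{cases}$$
The weights $\beta>0$, $\gamma\ge0$ and $\epsilon\in(0,1]$ are arbitrary. A trajectory that leaves $[0,x_{\max}]$ has infinite cost.

For a margin $\kappa\ge0$, let $I_\kappa=[\kappa,x_{\max}-\kappa]$. The benchmark $\mathrm{OPT}_\kappa$ is the least cost of a trajectory that uses the same ladder and stays in $I_\kappa$. A positive margin parallels [1, Theorem A.8], whose hypotheses keep the optimum away from the buffer limits.

**Assumption 3.1.** *We have $r_m<\omega_{\min}<r_{m-1}\le r_2<\omega_{\max}<r_1$ and $[\bar x-1,\bar x+1]\subseteq I_\kappa$.*

Thus the extreme rungs can always fill or drain the buffer, and the other rungs lie within the bandwidth range. This assumption is in force throughout. It is compatible with Assumption A.1 of [1], and it is all that our lower bounds need. The upper bounds also need room to use every rung.

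**Assumption 3.2.** *We have $[\bar x-7G,\bar x+7G]\subseteq I_\kappa$, where $G=\omega_{\max}(a_m-a_1)$.*

### 3.2 Predictions and Regret

Before choosing $u_t$, the controller knows the past and receives predictions of $\omega_t,\dots,\omega_{t+K-1}$, each with error at most $\sigma\in[0,1]$. The minimax regret per step is
$$\mathrm{Reg}_\kappa(K,\sigma)=\inf_{\mathrm{ALG}}\ \limsup_{N\to\infty}\ \frac1N\sup\big(\mathbb E[\mathrm{cost}(\mathrm{ALG})]-\mathrm{OPT}_\kappa\big).$$
The infimum is over randomized controllers. The supremum is over bandwidths and predictions, fixed in advance, for which $\mathrm{OPT}_\kappa$ is finite.

Each feasible stage cost lies between two positive constants, so the best asymptotic competitive ratio is $1+\Theta(\mathrm{Reg}_\kappa)$. Constants may depend on the parameters of Section 3.1, but never on $K$, $\sigma$ or $N$.

### 3.3 The Arithmetic of a Ladder

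Put $d=m-2$ and
$$\alpha_j=\frac{a_j-a_1}{a_m-a_1},\qquad \|q\alpha\|=\max_j\operatorname{dist}(q\alpha_j,\mathbb Z).$$
Since $\alpha_1=0$ and $\alpha_m=1$, only $d$ coordinates matter. Define
$$\Psi(k)=\min_{q\in\{1,2,\dots\}}\big(q^2+k\|q\alpha\|\big).$$
This function grows slowly when the inverse bitrates lie close to a coarse grid. The *effective horizon* is
$$H=\min\{k\in\{1,2,\dots\}:\ k\ge K\ \text{ or }\ k^2\sigma^2\Psi(k)\ge1\}.$$
With exact predictions, $H=K$.

### 3.4 Control Mechanism

A *centering step* plays $a_1$ if the buffer is above $\bar x$ and $a_m$ otherwise. Our controller is fixed horizon control [5] with a worst-case objective in the spirit of RobustMPC [6].

**Algorithm 1.** Divide time into blocks of length $H$. At the start of each block:

1. Let $\mathcal S\subseteq\mathcal W^H$ be the set of bandwidth sequences within $\sigma$ of the current predictions.
2. Call a plan in $\mathcal U^H$ *admissible* if, for every sequence in $\mathcal S$, the buffer stays in $[0,x_{\max}]$ and ends in $I_{\kappa/2}$.
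3. Execute in full an admissible plan of least worst-case cost over $\mathcal S$.

In a final incomplete block, use centering steps. If $\Psi(H)$ is below the constant $\Psi_0$ of Appendix C, use centering steps throughout.

## 4 THEORETICAL RESULTS

Appendix A outlines the proofs, and Appendices B–E give the details.

### 4.1 Exact Predictions

**Theorem 4.1.** *For all $K\ge1$, we have $\mathrm{Reg}_\kappa(K,0)=\Omega(1/\Psi(K))$. If $\kappa>0$ and Assumption 3.2 holds, then*
$$\mathrm{Reg}_\kappa(K,0)=\Theta\big(1/\Psi(K)\big).$$

The proof uses the ladder only through $\Psi$, $m$, and quantities that vary continuously with the bitrates. The constants can therefore be kept fixed under small changes of the ladder, although $\Psi$ may change drastically.

The margin may be any positive constant, but it cannot be zero.

**Theorem 4.2.** *There is a constant $c>0$ such that $\mathrm{Reg}_0(K,0)\ge c$ for every $K$.*

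### 4.2 Inexact Predictions

Up to constants, the only effect of prediction errors is to shorten the horizon from $K$ to $H$. Theorem 4.1 is the case $\sigma=0$ of the following result.

**Theorem 4.3.** *For all $K\ge1$ and $\sigma\in[0,1]$, we have $\mathrm{Reg}_\kappa(K,\sigma)=\Omega(1/\Psi(H))$. If $\kappa>0$ and Assumption 3.2 holds, then Algorithm 1 has regret $O(1/\Psi(H))$ per step.*

**Corollary 4.4.** *Let $\kappa>0$ and let Assumption 3.2 hold.*

*(a) $\mathrm{Reg}_\kappa(K,0)\to0$ as $K\to\infty$ if and only if some $\alpha_j$ is irrational.*

*(b) Every ladder satisfies*
$$\mathrm{Reg}_\kappa(K,\sigma)=\Omega\Big(K^{-\frac{2m-4}{2m-3}}+\sigma^{\frac{2m-4}{3m-5}}\Big).$$
*Almost every ladder attains both exponents up to an arbitrarily small loss.*

*(c) Suppose that $r_j/r_{j+1}=z$ for all $j$, where $z$ is algebraic of degree $n$ and $2\le n\le m-1$. Then*
$$\mathrm{Reg}_\kappa(K,\sigma)=\Theta\Big(K^{-\frac{2n-2}{2n-1}}+\sigma^{\frac{2n-2}{3n-2}}\Big).$$

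Taking $n=m-1$ shows that the bound in (b) is attained exactly. Part (c) also shows that adding rungs to a ladder of ratio $\sqrt2$ never improves the exponents.

If the $\alpha_j$ are rational with least common denominator $q_0$, then $\Psi(K)=q_0^2$ for $K\ge q_0^3$. The simulation ladder of [1] has $q_0=78$, and its production ladder has $q_0=22815$. For such ladders the limiting value $1/\Psi=q_0^{-2}$ is small, and the main restriction is the slow approach to it.

### 4.3 Computational Efficiency

**Theorem 4.5.** *The upper bound of Theorem 4.1 is attained by a deterministic controller that uses $O(K^3)$ arithmetic and rounding operations per block of $K$ steps.*

## 5 RELATED WORK

### 5.1 Adaptive Bitrate Streaming

The model is due to Chen et al. [1], which is the closest earlier work. Our results do not contradict their theorems, which explicitly assume an interval of bitrates. BOLA [7] has a guarantee on finite ladders, but for a different objective, with a gap that vanishes as the buffer grows. Reznik [8] treats ladder design as quantization and finds the quality lost relative to a continuum of bitrates. That loss is separate from ours, because our benchmark uses the same ladder as the controller.

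### 5.2 Online Optimization with Predictions

Exponential decay in the horizon is known for several convex control problems, and more generally under perturbation bounds [3, 4, 9]. Lin, Goel and Wierman [2] obtain a randomized competitive ratio of $1+O(1/K)$ for non-convex hitting costs under two growth conditions. They also show that predictions do not help in convex body chasing, where the costs are flat. Our lower bounds hold with a strongly convex cost and come from the finite action set. The strategy of joining a reference trajectory once per block follows [2, 5]. The new difficulty is that we cannot join it exactly.

### 5.3 Quantized Control

It is known that finite input sets can produce either discrete or dense reachable sets [10, 11], and this dichotomy underlies Corollary 4.4(a). Mixed-integer predictive control has been studied through turnpike properties [12] and through rounding on a finer time grid [13]. Hensley and Su [14] relate Diophantine approximation to the discrepancy of random walks on the circle. We know of no earlier work that expresses a minimax regret with predictions in Diophantine terms.

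Our proofs borrow three further ideas. Deducing the expansion of a set from its long translates follows Coulhon and Saloff-Coste [15]. Our weights use the principle of dithering [16], that adding a uniform variable makes a distribution uniform modulo a step size. The efficient solver trims a dynamic program in the manner of Ibarra and Kim [17].

## 6 LIMITATIONS AND FUTURE WORK

The results are worst-case bounds with unoptimized constants, and we report no experiments. Assumption 3.2 requires a larger buffer than Assumption A.1 of [1] allows. For small buffers we prove only the lower bounds.

Like the analysis in [1], our model does not let the player pause its downloads. A pause of adjustable length is a continuous action, and our lower bounds do not cover it. We also leave open whether replanning at every step, as SODA does, attains the optimal rate. Our efficient implementation covers exact predictions only.

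## 7 CONCLUSION

On a finite ladder, the value of predictions depends on how quickly bitrate choices can cancel a small buffer offset. Against a benchmark with a positive margin, the function $\Psi$ measures this value up to constant factors, for every horizon and error level. Arbitrarily close ladders can have different decay exponents, and the best exponent for $m$ rungs is $(2m-4)/(2m-3)$.

## A PROOF OUTLINE

The upper bounds rest on a steering theorem, stated in Section A.2 and proved in Appendix B. Appendix C uses it twice per block: once to approach the benchmark, and once to cancel the first-order cost of all remaining errors. The lower bounds in Appendix D offer the controller a choice between two nearby buffer levels, and reveal the correct one only after it is costly to change.

### A.1 Basic Facts

**Lemma A.1.** *The function $\Psi$ is nondecreasing, with $1\le\Psi(k)\le1+k/2$ and $\Psi(2k)\le2\Psi(k)$. Moreover,*
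$$\Psi(k)=O\big(k^{2d/(2d+1)}\big)\qquad\text{and}\qquad H^2\sigma^2\Psi(H)\le8.$$

*Proof.* The first claims follow from the definition. Dirichlet's theorem [18, Chapter II] gives, for each integer $n\ge1$, some $1\le q\le n^d$ with $\|q\alpha\|\le1/n$. Hence $\Psi(k)\le n^{2d}+k/n$, and we take $n=\lceil k^{1/(2d+1)}\rceil$. The last claim is clear if $H=1$. Otherwise it follows from $(H-1)^2\sigma^2\Psi(H-1)<1$ and $H\le2(H-1)$. □

Let $\delta=\min\{1-\omega_{\max}a_1,\ \omega_{\min}a_m-1\}>0$. Every buffer increment has size at most $G$, and a centering step moves in the direction of $\bar x$ by at least $\delta$. So from any $x\in[0,x_{\max}]$, centering steps reach $J=[\bar x-G,\bar x+G]$ within $n_1=\lceil x_{\max}/\delta\rceil$ steps and then remain there. They never leave the convex hull of $\{x\}\cup J$. The same holds backward in time from a prescribed final level, with the roles of $a_1$ and $a_m$ exchanged.

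### A.2 The Steering Theorem

**Theorem A.2.** *There is a constant $C$ with the following property. Let $Q\ge110$ and $\eta>0$ satisfy*
$$\|q\alpha\|\ge\eta\quad\text{for all integers }1\le q\le Q.\tag{1}$$
*Let $\zeta=110G/Q$ and $L\ge C(1/\eta+\log Q)$. For all $\omega_1,\dots,\omega_L\in\mathcal W$ and all $x,x'\in[0,x_{\max}]$, some action sequence started at $x$ ends within $\zeta$ of $x'$. Its trajectory stays within $\zeta$ of the convex hull of $\{x,x'\}\cup[\bar x-7G,\bar x+7G]$.*

## B PROOF OF THE STEERING THEOREM

Assume (1), put $\ell=110/Q\le1$, and write $|A|$ for Lebesgue measure. Define
$$\varphi(\mu)=\frac{\mu}{1+\mu^{1/d}/\eta}.$$
This function is nondecreasing, and $\varphi(c\mu)\ge c\varphi(\mu)$ for $0<c\le1$. We show that a thickened reachable set of measure $\mu$ grows at rate $\varphi(\mu)$.

### B.1 Expansion in One Step

**Lemma B.1.** *Let $E\subseteq\mathbb R/\mathbb Z$ have measure $\mu\in(0,0.7]$ and be a union of at most $\mu Q/10$ arcs. Then $\Delta:=\max_j|(E+\alpha_j)\setminus E|\ge\varphi(\mu)/(40d)$.*

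*Proof.* Let $f=\mathbf 1_E$. By Parseval's identity, $\sum_q|\hat f(q)|^2=\mu$ and
$$|E\triangle(E+h)|=\sum_{q\in\mathbb Z}|\hat f(q)|^2\,(2-2\cos2\pi qh).\tag{2}$$
Put $R=\lceil8\mu^{1/d}/\eta\rceil$. We bound the Fourier mass of three classes of frequencies.

*Frequencies with $|q|>Q/2$.* For $h\ge0$, the left side of (2) is at most $2h\cdot\mu Q/10$. Average over $h\in[0,1/Q]$. Each of these frequencies receives weight at least $2-2/\pi>1$, so their mass is at most $\mu/10$.

*Frequencies with $\|q\alpha\|\ge1/R$.* By the triangle inequality, $|E\triangle(E+l\alpha_j)|\le2l\Delta$. Average (2) over $h=l\alpha_j$ with $0\le l<R$. If $\operatorname{dist}(q\alpha_j,\mathbb Z)\ge1/R$, then $|R^{-1}\sum_l e^{2\pi ilq\alpha_j}|\le1/2$, so $q$ receives weight at least $1$. Summing over the $d$ interior rungs bounds the mass by $dR\Delta$.

*The remaining frequencies.* By (1), their points $(q\alpha_2,\dots,q\alpha_{m-1})$ are $\eta$-separated in the sup norm modulo $1$. They have representatives in $(-1/R,1/R)^d$, so their number is at most
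$$\lceil2/(R\eta)\rceil^d\le\lceil\mu^{-1/d}/4\rceil^d\le\max\{1,\ 1/(2\mu)\}.$$
Each has mass at most $\mu^2$, for a total of at most $0.7\mu$.

Hence $\mu\le0.8\mu+dR\Delta$. The claim follows from $R\le8(1+\mu^{1/d}/\eta)$. □

**Lemma B.2.** *Let $g\in[3/4,1]$. Let $A\subset\mathbb R$ be a finite union of closed intervals of length $\ell$, with $\mu=|A\cap[-1,1]|\in[\ell,1]$. Put $A^+=A+\{-g,g\alpha_1,\dots,g\alpha_m\}$. Then*
$$\Delta:=|(A^+\setminus A)\cap[-2,2]|\ge\varphi(\mu)/(600d).$$

*Proof.* We may assume $\Delta<\mu/20$. For $i=-2,-1,0,1$, let $E_i=(A-ig)\cap[0,g)$. Since $A^+$ contains $A+g$ and $A-g$, consecutive sets satisfy $|E_i\triangle E_{i+1}|\le\Delta$. The inclusions $[-g,g)\subseteq[-1,1]\subseteq[-2g,2g)$ then give
$$2|E_0|-\Delta\le\mu\le4|E_0|+4\Delta.$$
Thus $\mu/5\le|E_0|\le0.525$, and $E=E_0/g\subseteq\mathbb R/\mathbb Z$ has measure in $[\mu/5,0.7]$. At most two components of $E_0$ are shorter than $\ell$. The number of arcs of $E$ is therefore at most $2+|E_0|/\ell\le11|E_0|/\ell\le|E|Q/10$.

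The set $E_0+g\alpha_j$ lies in $A^+\cap[0,2g)$. Outside a set of measure $\Delta$, its reduction modulo $g$ therefore lies in $E_0\cup E_1$. It follows that $|(E+\alpha_j)\setminus E|\le2\Delta/g\le3\Delta$. Lemma B.1 gives $3\Delta\ge\varphi(\mu/5)/(40d)$. □

### B.2 Expansion within a Bounded Interval

Discarding trajectories that leave the buffer can reduce the measure of the reachable set. We avoid this loss by measuring the set with weights adapted to the bandwidth sequence.

Given $g_1,\dots,g_n\in[3/4,1]$, a *walk* is a sequence $y_0,\dots,y_n$ in which each increment $y_k-y_{k-1}$ has the form $g_k(\alpha_j-\frac12)$.

**Lemma B.3.** *For each $Y\ge5$ there is a constant $C'$, depending only on $Y$ and $d$, such that the following holds. If $n\ge C'(1/\eta+\log Q)$ and $y,y'\in[-Y,Y]$, then some walk from $y$ stays in $[-Y-\ell,Y+\ell]$ and ends within $\ell$ of $y'$.*

*Proof.* Consider only walks inside $[-Y,Y]$. Let $S_k$ be the set of positions reachable from $y$ at time $k$. Let $T_k$ be the set of positions at time $k$ from which $y'$ is reachable at time $n$. Let $A_k$ and $B_k$ be their closed $\ell/2$-neighborhoods. If $A_k$ meets $B_k$ for some $k$, concatenating the two sequences of increments proves the lemma. Suppose that they are always disjoint.

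*Step 1: a monotone potential.* Put $g_0=g_{n+1}=1$. Take independent variables $Z$, uniform on $[-3,3]$, and $V,V'$, uniform on $[-\frac12,\frac12]$. Let $F_k$ be the distribution function of $Z+g_kV$. Let $w_k$ be the density of $Z+g_kV+g_{k+1}V'$, which is at most $1/6$ and is supported in $[-4,4]$. Define
$$P_k=\ell+\int_{A_k}w_k\ \in[\ell,2].$$
Fix $1\le k\le n$, write $g=g_k$, and set
$$p^+(x)=\frac{F_{k-1}(x+g/2)-F_{k+1}(x)}g,\qquad p^-(x)=\frac{F_{k+1}(x)-F_{k-1}(x-g/2)}g.$$
Both functions are nonnegative, because $|(g_{k+1}-g_{k-1})V|\le1/8<g/2$. Both equal $1/12$ on $[-2,2]$, because every $F_i(x)$ equals $(x+3)/6$ for $|x|\le5/2$. Substitution gives
$$p^+(x)+p^-(x)=w_{k-1}(x),\qquad p^+(x-g/2)+p^-(x+g/2)=w_k(x).$$
Therefore
$$P_k-P_{k-1}=\sum_\pm\int p^\pm(x)\big[\mathbf 1_{A_k}(x\pm g/2)-\mathbf 1_{A_{k-1}}(x)\big]\,dx.$$

If $x\in A_{k-1}\cap[-4,4]$, then $x+g(\alpha_j-\frac12)\in A_k$ for every $j$, since $Y\ge5$. So both integrands are nonnegative. Now take $x\in[-2,2]\setminus A_{k-1}$. If $x\in A_{k-1}+g\alpha_j$, then $x-g/2\in A_k$. If $x\in A_{k-1}-g$, then $x+g/2\in A_k$. In the notation of Lemma B.2, this yields
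$$P_k-P_{k-1}\ge\tfrac1{12}\big|(A_{k-1}^+\setminus A_{k-1})\cap[-2,2]\big|.\tag{3}$$

*Step 2: mass returns to the center.* Put $n_0=\lceil3Y\rceil$. From any point of $[-Y,Y]$, taking $n_0$ steps $\pm g_i/2$ in the direction of $0$ ends in $[-\frac12,\frac12]$. For $k\ge n_0$, group the points of $S_{k-n_0}$ by the signs of these steps. There are at most $2^{n_0}$ groups, and each is translated rigidly into $S_k\cap[-\frac12,\frac12]$. Since $|A_i|\ge P_i/2$ for all $i$, we obtain
$$|A_k\cap[-1,1]|\ge\max\{\ell,\ 2^{-n_0-1}P_{k-n_0}\}.\tag{4}$$

*Step 3: counting.* Call $k\in[n_0,n-1]$ *light* if $|A_k\cap[-1,1]|\le1$. By (3), (4) and Lemma B.2, every light $k$ satisfies
$$P_{k+1}-P_k\ge c\,\varphi(P_{k-n_0}),$$
where $c>0$ depends only on $Y$ and $d$.

Fix $p=2^i\ell\le2$. The indices $k$ with $P_{k-n_0}\in[p,2p)$ form an interval. All but the last $n_0+1$ of them satisfy $p\le P_k\le P_{k+1}<2p$. Hence this interval contains at most
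$$n_0+1+\frac p{c\varphi(p)}=O(1+p^{1/d}/\eta)$$
light indices. Summing over $p$, there are $O(\log Q+1/\eta)$ light indices in total.

Reversing time replaces each $\alpha_j$ by $1-\alpha_j$. This preserves (1) and the presence of the values $0$ and $1$. So the same bound holds for the number of $k\in[1,n-n_0]$ with $|B_k\cap[-1,1]|\le1$. By disjointness, every $k\in[n_0,n-n_0]$ is counted at least once. This is impossible when $C'$ is large. □

### B.3 Proof of Theorem A.2

Consider the positive multiples of $n_1+1$ that are at most $L-n_1$. Group these times by the interval $(3\lambda/4,\lambda]$, with $\lambda=G(3/4)^i$, that contains $\omega_t(a_m-a_1)$. There are only constantly many groups, so one contains $\Omega(L)$ times. Call these times *active*, and let $g_1,\dots,g_n$ be their values of $\omega_t(a_m-a_1)/\lambda$. Put $Y=5G/\lambda$, which lies in $[5,5\omega_{\max}/\omega_{\min}]$.

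Define a reference path with $z_0=x$. It takes centering steps at inactive times and moves by $\omega_t(a_1+a_m)/2-1$ at active times. It lies in $J$ just before each active time. From the first active time onward, it stays within $2G$ of $\bar x$.

Let $t^*$ be the last active time. Run centering steps backward from level $x'$ at time $L$, reaching a level $z'\in J$ at time $t^*$. Apply Lemma B.3 with $y=0$ and $y'=(z'-z_{t^*})/\lambda$, noting that $|y'|\le3G/\lambda\le Y$.

Up to time $t^*$, play the reference actions at inactive times and the rungs chosen by the walk at active times. After $k$ active times the buffer equals $z_t+\lambda y_k$. For $k\ge1$ this is within $2G+\lambda(Y+\ell)\le7G+\zeta$ of $\bar x$. At time $t^*$ it is within $\lambda\ell\le\zeta$ of $z'$. Finish with the actions of the backward path, which preserve this error. □

## C PROOFS OF THE UPPER BOUNDS

### C.1 Upper Bound in Theorem 4.3

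Write $\Psi=\Psi(H)$, and let $\Psi_0$ be a sufficiently large constant. Centering is feasible and costs $O(1)$ per step. This settles the case $\Psi<\Psi_0$ and the final incomplete block.

Suppose $\Psi\ge\Psi_0$, and put $Q=\sqrt{\Psi/2}$ and $\eta=\Psi/(2H)$. For $q\le Q$ we have $H\|q\alpha\|\ge\Psi-q^2\ge\Psi/2$, so (1) holds. Lemma A.1 gives $H/\Psi=\Omega(\Psi^{1/(2d)})$, which dominates $\log Q$. Theorem A.2 therefore applies with
$$L=O(H/\Psi),\qquad\zeta=O(\Psi^{-1/2}),$$
and $2L<H$ when $\Psi_0$ is large. Lemma A.1 also gives $\zeta':=2a_mH\sigma=O(\Psi^{-1/2})$.

Fix a block that starts at a level in $I_{\kappa/2}$, and number its steps $1,\dots,H$. Let $\omega$ be its true bandwidth sequence and $(x^*,u^*)$ the benchmark trajectory on it.

**Lemma C.1.** *There is a single plan with the following properties under every $\tilde\omega\in\mathcal W^H$ within $2\sigma$ of $\omega$. It stays within $O(\Psi^{-1/2})$ of $I_{\kappa/2}$ and ends within $O(\Psi^{-1/2})$ of $I_\kappa$. Its cost exceeds the benchmark's cost under $\omega$ by at most $O(H/\Psi)$.*

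*Proof.* Put $\nu_t=\beta b'(x_t^*)$ for $t>2L$ and $\nu_t=0$ otherwise. Let $\Lambda_t=\sum_{i=t}^H\nu_i$ and $\Lambda=\max_t|\Lambda_t|$. The maximum is attained at some $\tau>2L$. Set
$$h=-\operatorname{sgn}(\Lambda_\tau)\,(3\zeta+\zeta').$$
Construct the plan for the sequence $\omega$ as follows.

- In steps $1,\dots,L$, steer to $x_L^*$, with an error $y'$.
- In steps $\tau-L,\dots,\tau-1$, steer to $x^*_{\tau-1}+h$, with an error $y''$.
- In all other steps, play $u_t^*$.

For large $\Psi_0$ the endpoints of both steering phases lie in $[0,x_{\max}]$, and Theorem A.2 gives $|y'|,|y''|\le\zeta$.

Running the same plan under $\tilde\omega$ shifts the buffer by $D_t=\sum_{i\le t}(\tilde\omega_i-\omega_i)u_i$. We have $\sum_t|D_t-D_{t-1}|\le\zeta'$. The claims about buffer levels now follow from Theorem A.2 and Assumption 3.2.

Define $y_t=D_t+y'$ for $t<\tau$ and $y_t=D_t+h+y''$ for $t\ge\tau$. Summation by parts gives
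$$\sum_t\nu_ty_t=y'(\Lambda_1-\Lambda_\tau)+(h+y'')\Lambda_\tau+\sum_t(D_t-D_{t-1})\Lambda_t\le h\Lambda_\tau+(3\zeta+\zeta')\Lambda=0.$$

At all but at most $3L+1$ steps, the current and previous actions agree with the benchmark's, the buffer is $x_t^*+y_t$, and $\nu_t=\beta b'(x_t^*)$. Since $b'$ is $2$-Lipschitz, the additional cost at such a step is at most
$$2\sigma a_m^2+\nu_ty_t+\beta y_t^2.$$
At each remaining step the same bound holds after adding a constant. Sum over $t$ and use $y_t^2=O(1/\Psi)$. The total is at most $O(L+H\sigma+H/\Psi)=O(H/\Psi)$. □

Every sequence in $\mathcal S$ is within $2\sigma$ of $\omega$, so this plan is admissible for large $\Psi_0$. Algorithm 1 picks a plan whose worst-case cost is no larger. Since $\omega\in\mathcal S$, it loses at most $O(H/\Psi)$ on the block and starts the next block in $I_{\kappa/2}$. Summing over blocks proves the upper bound. □

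### C.2 Proof of Theorem 4.5

Here $H=K$, and we may assume $\Psi(K)\ge\Psi_0$. Divide $[0,x_{\max}]$ into cells of width at most $K^{-2}$. Build plans one step at a time. Extend each retained prefix by every feasible action. For each pair of a cell and a last action, retain only a cheapest prefix, together with its exact buffer level. Finally, execute the cheapest retained plan that ends in $I_{\kappa/2}$. This takes $O(K^3)$ operations.

Let $\pi$ be the plan of Lemma C.1. We claim that at time $t$ some retained prefix has the same last action as $\pi$, a buffer within $t/K^2$ of that of $\pi$, and a cost at most $2\beta x_{\max}t/K$ larger.

For the induction step, extend this prefix by the next action of $\pi$. The extension is within $1/K$ of $\pi$, so it is feasible for large $\Psi_0$. Its stage cost is at most $2\beta x_{\max}/K$ larger. Replacing it by the retained prefix of its cell does not raise the cost and moves the buffer by at most $K^{-2}$.

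At $t=K$ we obtain a retained plan that ends in $I_{\kappa/2}$ and costs at most $O(1)$ more than $\pi$. This loss is absorbed in $O(K/\Psi(K))$. □

## D PROOFS OF THE LOWER BOUNDS

We construct random instances. A lower bound on the average regret over these instances implies the same bound for one of them. We may assume that the controller is almost surely feasible.

### D.1 Two Tools

Define the *excess* of a step as
$$e_t=(x_t-x_{t-1})^2/\omega_t+\beta b(x_t)+\gamma(u_t-u_{t-1})^2\ \ge0.$$
The stage cost equals $e_t+1/\omega_t+2(x_t-x_{t-1})/\omega_t$, and the last term telescopes while the bandwidth is constant. So on a stretch made of $n$ runs of constant bandwidth, the cost difference of two feasible trajectories equals their excess difference up to $4nx_{\max}/\omega_{\min}$.

There is also a constant $c_0>0$ such that $e_t\ge c_0$ whenever $\omega_t$ is sufficiently close to $r_i$ and $u_t\ne a_i$.

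**Lemma D.1 (Fork).** *For every sufficiently small $|s|$, there is a bandwidth sequence of constant length on which both $\bar x$ and $\bar x+s$ can be reached from $\bar x$ without leaving $[\bar x-1,\bar x+1]$.*

*Proof.* Fix $n\ge2$ so large that $\omega=n/(a_1+(n-1)a_2)$ lies in the interior of $\mathcal W$. On $n$ steps of bandwidth $\omega$, both $(a_1,a_2,a_2,\dots,a_2)$ and $(a_2,a_1,a_2,\dots,a_2)$ return to $\bar x$. Both stay within $1-\omega a_1<1$ of it. Add $z_1$ and $z_2$ to the first two bandwidths, where
$$z_1a_1+z_2a_2=0,\qquad z_1a_2+z_2a_1=s.$$
This system is nonsingular, so $z_1,z_2=O(|s|)$. □

### D.2 Lower Bound in Theorem 4.3

Let $k=\max\{H,k_0\}$ for a large constant $k_0$, and write $\Psi=\Psi(k)$. Since $\Psi\le\Psi(k_0)\Psi(H)$, it suffices to prove a bound of $\Omega(1/\Psi)$. Let $q$ attain the minimum that defines $\Psi$, and put $\eta=\|q\alpha\|$. Then $q^2\le\Psi$ and $k\eta\le\Psi$.

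**A rung with one-sided corrections.** Write $q\alpha_j\in\mathbb Z+\xi_j$ with $|\xi_j|\le\eta$. Choose $i\in\{2,\dots,m-1\}$ and $\chi\in\{\pm1\}$ with $\chi\xi_i=\eta$. Put $g=r_i(a_m-a_1)$. At bandwidth $r_i$, the action $a_j$ moves the buffer by $r_ia_j-1=g(\alpha_j-\alpha_i)$. By the choice of $i$,
$$\frac{\chi q}g\,(r_ia_j-1)\in\mathbb Z+[-2\eta,0]\qquad\text{for every }j.\tag{5}$$
So modulo $g/q$, all actions push the buffer in the same direction.

**The instance.** Let $s=c_1/\sqrt\Psi$ for a small constant $c_1$, chosen before $k_0$. Let $M=\lceil24/\epsilon\rceil$. The session consists of epochs. Each has an independent coin $\theta\in\{0,1\}$, with $\Pr[\theta=1]=\epsilon/96$, and four phases:

1. *Fork:* the sequence of Lemma D.1 for the offset $\chi s$.
2. *Hold:* $2k$ steps at bandwidth $r_i$.
3. *Drift:* $k$ steps at bandwidth $r_i(1-\theta\chi s/k)$.
4. *Settle:* $Mk$ steps at bandwidth $r_i$.

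If $k\ge K$, the predictions are exact. Otherwise $k^2\sigma^2\Psi\ge1$, so $r_is/k\le r_ic_1\sigma\le\sigma$, and the predictions report the bandwidths that would occur if all coins were $0$. In both cases, the controller's trajectory through the first $k$ hold steps is independent of the current coin.

The benchmark takes the fork to $\bar x+\theta\chi s$ and then plays $a_i$. It is back at $\bar x$ after the drift. Its excess is at most $O(1)+3\theta\beta ks^2$, which has expectation
$$O(1)+\epsilon\beta ks^2/32.\tag{6}$$

**The controller's excess.** Let $\mathcal A$ be the event that $|x_t-\bar x|\ge s/4$ at each of the first $k$ hold steps. It is independent of $\theta$. On $\mathcal A$, the excess is at least $\epsilon\beta ks^2/16$.

We claim that the excess is at least $6\beta ks^2$ if $\mathcal A$ fails and $\theta=1$. Suppose not. Then the number $n$ of actions other than $a_i$ in phases 2–4 is less than $6\beta ks^2/c_0$. Both $n/k$ and $n\eta$ are therefore at most $6\beta c_1^2/c_0$. Also $qs\le c_1$. For small $c_1$ we get
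$$ng/k\le\tfrac14,\qquad2n\eta\le\tfrac14,\qquad3qs/(2g)\le\tfrac14.\tag{7}$$

Let $t_0$ be a hold step with $|x_{t_0}-\bar x|<s/4$. For every settle step $t$,
$$\chi(x_t-\bar x)=\Big[\chi(x_{t_0}-\bar x)-\frac sk\sum_{\tau\in\text{drift}}r_iu_\tau\Big]+\chi\sum_{\tau=t_0+1}^t(r_iu_\tau-1).$$
The sum over the drift phase is within $ng\le k/4$ of $k$, so the bracket lies in $[-3s/2,-s/2]$. The last sum has at most $n$ nonzero terms. Multiplying by $q/g$ and using (5) and (7) gives
$$\frac{\chi q}g(x_t-\bar x)\in\mathbb Z-\Big[\frac{qs}{2g},\ \frac12\Big].$$
Hence $|x_t-\bar x|\ge s/2$ throughout the settle phase. That phase alone then has excess at least $\epsilon\beta Mks^2/4\ge6\beta ks^2$, a contradiction.

The controller's expected excess is thus at least
$$\Pr[\mathcal A]\cdot\frac{\epsilon\beta ks^2}{16}+\Pr[\mathcal A^c]\cdot\frac\epsilon{96}\cdot6\beta ks^2=\frac{\epsilon\beta ks^2}{16}.$$
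An epoch has $O(1)$ runs of constant bandwidth. By (6), its expected regret is at least $\epsilon\beta ks^2/32-O(1)$. By Lemma A.1, $ks^2=c_1^2k/\Psi(k)\to\infty$, so the constant term is absorbed when $k_0$ is large. An epoch has length $O(k)$, so the regret per step is $\Omega(s^2)=\Omega(1/\Psi)$. □

### D.3 Proof of Theorem 4.2

We build a bandwidth pattern that is cheap from the level $\bar x$ and expensive from every other level.

**Sweeps.** Fix a small open interval $\mathcal W'\subset\mathcal W$ around $r_2$, on which the bound $e_t\ge c_0$ of Section D.1 applies. On $\mathcal W'$, each action other than $a_2$ moves the buffer by at least some $\delta_0>0$, in a direction that depends only on the action.

A *sweep* is a sequence of $3n$ bandwidths in $\mathcal W'$ under which the constant action $a_2$ moves the buffer strictly monotonically in each third: from $\bar x$ to $0$, then to $x_{\max}$, then to $\bar x$. Fix $n>x_{\max}/\delta_0$ so large that sweeps exist. They form a relatively open subset of the affine space given by the three bandwidth sums.

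Let $\Gamma_0$ be the countable additive group generated by the numbers $r_2a_j-1$. If an action sequence is nonconstant on some third, its total displacement is a nonconstant affine function on this space. For almost every sweep, the displacements of all such sequences therefore lie outside $\Gamma_0$. Fix such a sweep.

A feasible action sequence that is constant on each third must equal $a_2$ throughout, since $n\delta_0>x_{\max}$. That sequence is feasible only from the level $\bar x$, because from there it touches both limits. So *a trajectory that enters the sweep at any other level has a displacement outside $\Gamma_0$*.

**Rounds.** A *round* consists of $T$ steps at bandwidth $r_2$, the sweep, and $T$ more steps at $r_2$. The benchmark starts at $\bar x$ and plays $a_2$. By Section D.1, the controller's regret in a round is at least its excess minus a constant $C_0$ that does not depend on $T$. Put $n_*=\lceil(2C_0+2)/c_0\rceil$.

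Suppose the controller enters the sweep at a level other than $\bar x$. If it plays more than $n_*$ actions other than $a_2$ in the round, its excess is at least $2C_0+2$.

Otherwise, take $t$ in the first constant stretch and $t'$ in the second. Then $x_{t'}-x_t$ is a sweep displacement outside $\Gamma_0$ plus at most $n_*$ terms of the form $r_2a_j-1$. There are finitely many such numbers and none is zero. So $|x_{t'}-x_t|\ge\rho_0$ for a constant $\rho_0>0$ that does not depend on $T$.

It follows that $|x-\bar x|\ge\rho_0/2$ throughout one of the two stretches, and the excess is at least $\epsilon\beta T\rho_0^2/4$. Fix $T$ so that this is at least $2C_0+2$.

**Hiding the correct level.** Let $\Gamma$ be the countable group generated by all numbers $\omega a_j-1$, where $\omega$ is $r_2$ or a bandwidth of the sweep. Choose a small $s>0$ with $sr_2a_j\notin\Gamma$ for every $j$. Toss one fair coin $\theta\in\{0,1\}$. The session consists of the fork for $s$, then $K$ steps at $r_2$, then one step at $r_2(1-\theta s)$, and then repeated rounds. The benchmark takes the fork to $\bar x+\theta s$ and plays $a_2$, so it begins every round at $\bar x$.

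Let $\bar x+y$ be the controller's level after the fork. It is independent of $\theta$. During the rounds, the controller's offset from $\bar x$ lies in $y-\theta sr_2u+\Gamma$, where $u$ is its action at the single modified step. If $y\notin\Gamma$, this set excludes $0$ when $\theta=0$. If $y\in\Gamma$, it excludes $0$ when $\theta=1$.

With probability at least $1/2$, the controller therefore never enters a sweep at $\bar x$. Its expected regret per round is at least $\frac12(2C_0+2)-C_0=1$. Hence $\mathrm{Reg}_0(K,0)\ge1/(2T+3n)$ for every $K$. □

## E PROOF OF COROLLARY 4.4

We first convert bounds on $\Psi$ into bounds on regret. Let $p>0$.

- If $\Psi(k)=O(k^p)$, then $H\le K$ and $H^2\sigma^2\Psi(H)\le8$ give $1/\Psi(H)=\Omega(K^{-p}+\sigma^{2p/(2+p)})$.
- If $\Psi(k)=\Omega(k^p)$, the matching upper bound holds, because either $H=K$ or $H^2\sigma^2\Psi(H)\ge1$.

Next, suppose that $\|q\alpha\|\ge cq^{-1/D}$ for all $q$. Separating the cases $q\le k^{D/(2D+1)}$ and $q>k^{D/(2D+1)}$ gives $\Psi(k)=\Omega(k^p)$ with $p=2D/(2D+1)$. For this $p$, the exponent of $\sigma$ is $2D/(3D+1)$.

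**(a)** If the $\alpha_j$ have a common denominator $q_0$, then $\Psi\le q_0^2$. Otherwise $\|q\alpha\|>0$ for every $q$, so $\Psi(k)\to\infty$.

**(b)** The lower bound follows from Lemma A.1 with $d=m-2$. For each real $0<D<d$, the series $\sum_qq^{-d/D}$ converges. By the Borel–Cantelli lemma, almost every $(\alpha_2,\dots,\alpha_{m-1})$ satisfies $\|q\alpha\|\ge cq^{-1/D}$ for some $c>0$ and all $q$. Let $D$ increase to $d$ along a sequence. For fixed $r_1$ and $r_m$, the map from the interior bitrates to these coordinates is a diffeomorphism, so the conclusion holds for almost every ladder.

**(c)** Here
$$\alpha_j=\frac{1+z+\dots+z^{j-2}}{1+z+\dots+z^{m-2}}\qquad(2\le j\le m).$$
Since $n\le m-1$, these numbers span $\mathbb Q(z)$ over $\mathbb Q$. Choose among them a basis $1,\vartheta_1,\dots,\vartheta_D$, where $D=n-1$.

Perron's theorem [18, Chapter II] states that any such basis of a real number field satisfies $\max_i\operatorname{dist}(q\vartheta_i,\mathbb Z)\ge cq^{-1/D}$ for some $c>0$ and all $q\ge1$. Thus $\Psi(k)=\Omega(k^{2D/(2D+1)})$.

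Conversely, apply Dirichlet's theorem to $\vartheta_1,\dots,\vartheta_D$. Multiply the resulting integer by a common denominator of the rational coordinates of the $\alpha_j$ in this basis. For each integer $l\ge1$, this gives $q=O(l^D)$ with $\|q\alpha\|=O(1/l)$. Taking $l=\lceil k^{1/(2D+1)}\rceil$ gives $\Psi(k)=O(k^{2D/(2D+1)})$. Theorem 4.3 completes the proof. □
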